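# PERSISTENT SUBLINEAR CONVERGENCE OF A GRADIENT METHOD FOR CONVEX MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yao and Yao stated a linear rate for their nonmonotone gradient method on convex multiobjective problems, under hypotheses that no infinite run satisfies. We ask whether a generic linear perturbation of the objectives restores this rate, as it does for one objective. For each $\mu\in(0,1)$ and each line search constant, we construct five convex $C^2$ objectives on the plane on which the method, with zero averaging parameters, has error at least $\exp(-Kk^\mu)$ for all perturbations and all initial points in nonempty open sets. We also find the smoothness that restores the rate. Suppose that there are $m\ge2$ objectives and $n\ge2$ variables, that the constraint set is polyhedral, and that the averaging parameters are bounded away from one. With $r=\min\{m,n\}$, smoothness $C^{r,1}$ makes all bounded runs converge linearly for almost every perturbation, whereas smoothness $C^{r,\alpha}$ for all $\alpha<1$ does not.

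**Keywords.** Generic perturbation; Gradient method; Linear convergence; Lower bound; Multiobjective optimization.

## 1. Introduction

We consider the multiobjective optimization problem

$$\min_{x\in C}F(x),\tag{1.1}$$

where $C\subseteq\mathbb R^n$ is closed and convex and $F=(f_1,\dots,f_m)^T$ has smooth convex components. The steepest descent method [1] and the projected gradient method [2] solve (1.1) by moving along a common descent direction, without fixing weights for the objectives.

Several line searches are available for these methods. Fliege, Vaz and Vicente [3] compare each objective with a quadratic upper model. Fazzio and Schuverdt [4] use the averaged reference values of Zhang and Hager [5]. Zhao, Yao and Yao [6] combined the two ideas, and their method, recalled below as Algorithm 3.1, is the subject of this paper.

For methods of this kind, the standard rate on convex problems is $O(1/k)$ in suitable measures of the objective values. Linear rates are known under strong convexity or a Polyak–Łojasiewicz inequality [3, 7]. In contrast, [6, Theorem 4.3], following [8], states a linear rate for merely convex objectives and any initial point. It uses a condition (A2) on the search directions. We observe in Proposition 3.1 that, on an infinite run, (A2) contradicts the other hypotheses of that theorem.

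Some condition is needed, as the function $x^4$ shows. For one objective, however, such examples are exceptional. By Alexandrov's theorem, adding almost any linear function produces quadratic growth, and hence linear convergence. It is therefore natural to expect that the linear rate in [6] holds for almost every linear perturbation of $F$, at least from almost every initial point.

Our main result, Theorem 4.3, shows that this is false. It gives five convex $C^2$ objectives on $\mathbb R^2$ for which convergence is sublinear for **every perturbation and every initial point in nonempty open sets**. The line search itself steers each of these runs to a degenerate solution. The example depends on the line search constant and uses the averaging parameters $\eta_k=0$. This choice is allowed in [6] and gives the method of [3].

We also determine how much smoothness excludes such behavior. Let $r=\min\{m,n\}\ge2$, let $C$ be polyhedral and let $\sup_k\eta_k<1$. If $F$ is of class $C^{r,1}$, then for almost every perturbation the iterates of every bounded run converge linearly (Theorem 4.1). This answers, in a generic sense, a question on the iterates raised in [6, Section 5]. If $F$ is only of class $C^{r,\alpha}$ for all $\alpha<1$, then an open set of perturbations can each admit initial points with error $k^{-1/(r-1)+o(1)}$, for any averaging parameters (Theorem 4.2).

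Generic linear perturbations have long been used to obtain nondegeneracy in scalar optimization [9, 10, 11]. Transversality arguments for Pareto sets go back to Smale [12], and Hamada and Ichiki [13] apply them to linear perturbations of strongly convex problems. Theorem 4.1 follows this tradition. Theorem 4.2 adapts Whitney's idea [14] of producing many critical values from a Cantor set. Bolte and Pauwels [15] constructed smooth convex functions on which several scalar methods fail to converge. We know of no earlier convex example in which sublinear convergence of a gradient method persists on an open set of linear perturbations and initial points.

Section 2 fixes the notation and recalls two classical theorems. Section 3 states the algorithm and its basic properties. Section 4 proves the three theorems, and Section 5 lists the remaining questions.

## 2. Notations and Preliminary Results

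We use the Euclidean inner product and norm. The symbol $\preceq$ denotes the componentwise order, and $e$ is the vector of ones. Coordinates are written as superscripts, and $|s|_{\mathbb Z}$ is the distance from $s\in\mathbb R$ to the nearest integer. A map is of class $C^{r,\alpha}$ if it is $C^r$ and its derivatives of order $r$ are locally $\alpha$-Hölder continuous. A sequence converges *linearly* to $x^*$ if $\|x_k-x^*\|\le K\vartheta^k$ for some $K>0$ and $\vartheta\in(0,1)$.

Throughout, $C$ is nonempty, closed and convex. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz on $C$. For a matrix $A\in\mathbb R^{m\times n}$ with rows $a_1,\dots,a_m$, put

$$F_A(x)=F(x)+Ax.$$

"Almost every" refers to Lebesgue measure. A point $x^*\in C$ is *weakly Pareto optimal* if no point of $C$ has a smaller value in every objective.

For a nonempty compact convex set $D\subseteq C$, we use the merit function (cf. [7])

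$$U_D(x)=\max_{y\in D}\min_{1\le i\le m}\{f_i(x)-f_i(y)\},\qquad x\in D.\tag{2.1}$$

**Definition 2.1.** The map $F$ has *quadratic growth on $D$* if there is $K\ge1$ such that $\|x-y\|^2\le KU_D(x)$ whenever $x\in D$ and $y$ attains the maximum in (2.1).

**Proposition 2.1.** (Alexandrov; see [16, Section 6.4]) *Let $h:\mathbb R^n\to\mathbb R$ be convex. For almost every $b$, the function $h$ is differentiable at $b$ and $h(b+p)=h(b)+\langle\nabla h(b),p\rangle+O(\|p\|^2)$ as $p\to0$.*

**Proposition 2.2.** (Sard [17], Bates [18]) *Let $\Psi:\mathbb R^{N+l}\to\mathbb R^N$ be of class $C^1$ if $l=0$, and of class $C^{l,1}$ if $l\ge1$. Then the image of the set of points where its derivative is not surjective has measure zero.*

## 3. The Algorithm and Properties

The method of [6] is as follows.

**Algorithm 3.1.**

**Step 1.** Take $\gamma\in(0,1)$, $0\le\eta_{\min}\le\eta_{\max}\le1$ and $x_0\in C$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

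**Step 2.** Let $v_k$ minimize $\varphi_k(v)=\max_i\langle\nabla f_i(x_k),v\rangle+\frac12\|v\|^2$ over $C-x_k$. Stop if $v_k=0$ or if some $\nabla f_i(x_k)=0$.

**Step 3.** Put $x_{k+1}=x_k+t_kv_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$F(x_k+tv_k)\preceq C_k+tJF(x_k)v_k+\frac{\gamma t}{2}\|v_k\|^2e.\tag{3.1}$$

**Step 4.** Take $\eta_k\in[\eta_{\min},\eta_{\max}]$ and put

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=C_k+\frac{F(x_{k+1})-C_k}{Q_{k+1}}.$$

Increase $k$ by one and return to Step 2.

If the algorithm stops, it has found a weakly Pareto optimal point. From now on, a *run* means an infinite sequence that it generates. By [6, Lemmas 3.1 and 3.2],

$$x_k\in C,\qquad F(x_k)\preceq C_k,\qquad t_k\ge t_{\min}:=\min\{1,\gamma/(2L)\}.$$

When $C=\mathbb R^n$, the vector $-v_k$ is the point of least norm in the convex hull of the gradients [1]. Thus $v_k$ is characterized by

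$$-v_k\in\operatorname{conv}\{\nabla f_i(x_k)\}_{i=1}^m,\qquad \langle\nabla f_i(x_k),v_k\rangle\le-\|v_k\|^2\quad\text{for all }i.\tag{3.2}$$

For general $C$, put $w_k=-\varphi_k(v_k)$. Strong convexity of $\varphi_k$ gives $w_k\ge\|v_k\|^2/2$, and (3.1) gives $F(x_{k+1})\preceq C_k-t_kw_ke$. If $\eta_{\max}<1$, then $Q_k\le1/(1-\eta_{\max})$, so

$$C_{k+1}\preceq C_k-b\,w_ke,\qquad b:=(1-\eta_{\max})t_{\min}.\tag{3.3}$$

The linear rate in [6, Theorem 4.3] assumes $\eta_{\max}<1$ and the following two conditions.

**(A1)** Some $x\in C$ satisfies $F(x)\preceq C_k$ for all $k$.

**(A2)** There is $c>0$ with $\langle\nabla f_i(x_k),v_k\rangle\le-c\|\nabla f_i(x_k)\|$ for all $i$ and $k$.

**Proposition 3.1.** *If $\eta_{\max}<1$, no run satisfies both (A1) and (A2).*

*Proof.* Condition (A1) and (3.3) give $\sum_k\|v_k\|^2<\infty$. The gradients do not vanish along a run, so (A2) gives $\|v_k\|\ge c$ for all $k$. □

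Condition (A1) with $\eta_{\max}<1$ makes the run bounded [6, Theorem 4.2]. For bounded runs, quadratic growth can replace (A2).

**Lemma 3.1.** *Let $\eta_{\max}<1$. If a run lies in a compact convex set $D\subseteq C$ on which $F$ has quadratic growth, then it converges linearly to a weakly Pareto optimal point.*

*Proof.* Let $y$ attain $U_D(x_k)$. Evaluating $\varphi_k$ at $(y-x_k)/K$ and using convexity gives

$$w_k\ge U_D(x_k)/(2K).\tag{3.4}$$

The sequence $C_k$ decreases to a finite limit $C_\infty$, and any cluster point $\bar x$ of the run satisfies $F(\bar x)\preceq C_\infty$. Put $\delta_k^i=C_k^i-C_\infty^i$ and $\Pi_k=\prod_i\delta_k^i$.

Fix $k$. If $f_i(x_{k+1})-C_\infty^i\le\delta_k^i/2$ for some $i$, then Step 4 gives

$$\delta_{k+1}^i\le\Big(1-\frac{1-\eta_{\max}}2\Big)\delta_k^i.$$

Otherwise, comparison with $\bar x$ gives $U_D(x_{k+1})\ge\frac12\min_i\delta_k^i$. Then (3.3) and (3.4) give $\delta_{k+2}^i\le(1-b/(4K))\delta_k^i$ for a minimizing index $i$.

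All factors of $\Pi_k$ are nonincreasing, so in both cases $\Pi_{k+2}\le(1-b/(4K))\Pi_k$. Since

$$\frac b2\|v_k\|^2\le bw_k\le\min_i\delta_k^i\le\Pi_k^{1/m},$$

the run converges linearly to some $x^*$, and $w_k\to0$. If some $y\in C$ improved every objective at $x^*$, then evaluating $\varphi_k$ at $s(y-x_k)$ for a small fixed $s>0$ would give $\liminf w_k>0$. Hence $x^*$ is weakly Pareto optimal. □

## 4. Convergence Analysis

### 4.1. Generic linear convergence

**Theorem 4.1.** *Assume that either*

*(i) $m=1$, or*

*(ii) $r=\min\{m,n\}\ge2$, the set $C$ is polyhedral, and $F$ is of class $C^{r,1}$.*

*Then, for almost every $A$, every bounded run of Algorithm 3.1 on $F_A$ with $\eta_{\max}<1$ converges linearly to a weakly Pareto optimal point.*

*Proof.* By Lemma 3.1, it suffices to fix a nonempty set $D=C\cap[-R,R]^n$, $R\in\mathbb N$, and prove quadratic growth on $D$ for almost every $A$.

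(i) This case is classical. The function $h(p)=\max_{x\in D}\{\langle p,x\rangle-f_1(x)\}$ is convex and Lipschitz. By Proposition 2.1, for almost every $a_1$ there is $K$ such that

$$h(p-a_1)\le h(-a_1)+\langle y,p\rangle+K\|p\|^2\quad\text{for all }p,$$

where $y=\nabla h(-a_1)$ is the unique minimizer of $F_A$ on $D$. Therefore $F_A(x)-F_A(y)\ge\langle p,x-y\rangle-K\|p\|^2$ for $x\in D$. Maximizing over $p$ gives $F_A(x)-F_A(y)\ge\|x-y\|^2/(4K)$.

(ii) Let $\Phi$ be a face of the polytope $D$, possibly $D$ itself. Let $V$ be the subspace parallel to $\Phi$ and $P_V$ the orthogonal projection onto it. For $V\ne\{0\}$ and an index set $J$ with $1\le|J|\le r$, consider

$$\Psi_A(x,\lambda)=P_V\sum_{i\in J}\lambda_i(\nabla f_i(x)+a_i),\qquad x\in\operatorname{aff}\Phi,\quad\sum_{i\in J}\lambda_i=1.$$

Adding a common vector to the rows of $A$ translates $\Psi_A$ by the projection of that vector. By Proposition 2.2 and Fubini's theorem, for almost every $A$, zero is a regular value of all these finitely many maps. Fix such an $A$, and from now on write $f_i$ for the perturbed objectives.

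We claim that there are no face $\Phi$, point $y\in\Phi$, vector $w\in V\setminus\{0\}$ and nonempty index set $J$ such that

$$0\in\operatorname{conv}\{P_V\nabla f_i(y)\}_{i\in J},\qquad \langle\nabla f_i(y),w\rangle=0,\quad\nabla^2f_i(y)w=0\quad(i\in J).\tag{4.1}$$

Indeed, the projected gradients would lie in $V\cap w^\perp$, so Carathéodory's theorem would allow us to take $|J|\le r$. Then $w$ would be orthogonal to the range of the derivative of $\Psi_A$ at a zero, contrary to regularity.

Suppose that quadratic growth fails. Then there are $x_l\in D$ and maximizers $y_l$ in (2.1) with $d_l=\|x_l-y_l\|>0$ and $U_D(x_l)/d_l^2\to0$. By the minimax theorem, there is $\lambda^l$ in the unit simplex such that $y_l$ minimizes $\sum_i\lambda_i^lf_i$ on $D$, and

$$f_i(x_l)-f_i(y_l)=U_D(x_l)\quad\text{whenever }\lambda_i^l>0.$$

Put $z_l=(x_l-y_l)/d_l$ and $G_l=\sum_i\lambda_i^l\nabla f_i(y_l)$. Passing to a subsequence, assume that $d_l$ converges and that $(y_l,\lambda^l,z_l,G_l)\to(y,\lambda,w,G)$. Let $J$ be the support of $\lambda$. Taylor's formula gives

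$$U_D(x_l)=d_l\langle G_l,z_l\rangle+d_l^2\int_0^1(1-s)\sum_i\lambda_i^l\langle z_l,\nabla^2f_i(y_l+sd_lz_l)z_l\rangle\,ds.$$

Both terms are nonnegative, and the Hessians are continuous and positive semidefinite. Hence $\langle G,w\rangle=0$ and $\nabla^2f_i(y)w=0$ for $i\in J$.

For $i\in J$ and large $l$, convexity gives $\langle\nabla f_i(y_l),z_l\rangle\le U_D(x_l)/d_l$. Thus $\langle\nabla f_i(y),w\rangle\le0$. The $\lambda$-weighted sum of these numbers is zero, so each of them is zero.

Finally, let $\Phi$ be the face on which $\langle G,\cdot\rangle$ is minimal, so that $P_VG=0$. For large $l$, every vertex minimizing $\langle G_l,\cdot\rangle$ belongs to $\Phi$. Hence $y_l,y\in\Phi$. The vectors $z_l$, and therefore $w$, lie in the closed polyhedral cone $\operatorname{cone}(D-y)+V$. Since $\langle G,w\rangle=0$, it follows that $w\in V$. We have obtained (4.1), a contradiction. □

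### 4.2. Sharpness of the smoothness assumption

**Theorem 4.2.** *Let $r=\min\{m,n\}\ge2$ and $C=\mathbb R^r\times\{0\}\subseteq\mathbb R^n$. There are a convex map $F$, with bounded Hessians and of class $C^{r,\alpha}$ for every $\alpha<1$, and a nonempty open set $\mathcal O\subseteq\mathbb R^{m\times n}$ with the following property. For each $A\in\mathcal O$, there is a segment of initial points from which Algorithm 3.1 on $F_A$, with any admissible parameters, generates a run that satisfies (A1) and converges to a point $x^*$ with*

$$\|x_k-x^*\|=k^{-\frac1{r-1}+o(1)},\qquad F_A(x_k)-F_A(x^*)\succeq k^{-\frac{r+1}{r-1}+o(1)}e.$$

*Proof.* We identify $C$ with $\mathbb R^r$. The remaining coordinates, and the corresponding columns of $A$, play no role.

*The objectives.* For $p\ge1$ and $1\le j\le r$, put

$$b_p=8^p,\qquad N_p=4b_p,\qquad \ell_0=1,\qquad\ell_p=\frac{\ell_{p-1}}{2N_p},\qquad h_{p,j}=(b_1\cdots b_{p-1})^{-r}b_p^{-j}.$$

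Taking logarithms shows that $h_{p,j}=\ell_p^{r+o(1)}$ and $\ell_{p+1}=\ell_p^{1+o(1)}$. Also,

$$N_{p+1}h_{p+1,j}\le4b_p^{1-r}h_{p,j}\le h_{p,j}/2.$$

Let $[0,1]$ be the interval of level zero. Split each interval of level $p-1$ into $2N_p$ equal parts. From left to right, these are alternately *intervals* and *gaps* of level $p$.

Define $\psi_j$ by $\psi_j(0)=\psi_j'(0)=0$ and the following choice of $\psi_j''$. On each gap of level $p$, it is a rescaled copy of a fixed nonnegative smooth bump, supported inside the gap, with integral $h_{p,j}-N_{p+1}h_{p+1,j}$. Elsewhere it is zero.

The part of $\psi_j''$ from level $p$ has $C^{r-2,\alpha}$ norm $O(h_{p,j}\ell_p^{1-r-\alpha})=\ell_p^{1-\alpha+o(1)}$, which is summable. Thus $\psi_j$ is convex, has bounded second derivative, and is $C^{r,\alpha}$ for all $\alpha<1$. Set

$$f_1=\dots=f_m=f,\qquad f(x)=\sum_{j=1}^r\psi_j(x^j).$$

By telescoping, the integral of $\psi_j''$ over an interval of level $p$ is $N_{p+1}h_{p+1,j}$. Over that interval together with the next gap, it is $h_{p,j}$. Hence, for any digits $d_{p,j}\in\{0,\dots,N_p-1\}$, the point $\xi$ with $\xi^j=\sum_p2d_{p,j}\ell_p$ satisfies

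$$\psi_j'(\xi^j)=\sum_pd_{p,j}h_{p,j}.\tag{4.2}$$

The increment of $\psi_j'$ on $[\xi^j,\xi^j+s]$ is at most $h_{p,j}$ if $s\le\ell_p$, and at least $h_{p,j}/2$ if $s\ge2\ell_p$. Therefore

$$\psi_j'(\xi^j+s)-\psi_j'(\xi^j)=s^{r+o(1)}\qquad(s\downarrow0).\tag{4.3}$$

*The perturbations.* Let $A'$ be the upper left $r\times r$ block of $A$. Define $\mathcal O$ by requiring that $W=-(A')^{-1}$ exist, have positive entries and have row sums in $(1,2)$, and that any rows of $A$ after the $r$th have positive entries. This set is open, and $W=\frac12I+\frac1ree^T$ shows that it is nonempty. For $A\in\mathcal O$, put $u=We\in(1,2)^r$. Then $A'u=-e$.

We choose the digits so that $\langle u,\nabla f(\xi)\rangle=1$. Start with remainder $1$ and process the pairs $(p,j)$ in lexicographic order. At each pair, subtract from the remainder the largest possible integer multiple $d_{p,j}u^jh_{p,j}$. The remainder is less than $2h_{p,j}$ afterwards and was at most $2b_ph_{p,j}$ before. Hence $d_{p,j}\le2b_p<N_p$, the remainders tend to zero, and (4.2) gives the required identity.

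The vector $\lambda=W^T\nabla f(\xi)$ has positive entries with sum one, and

$$\sum_{i\le r}\lambda_i(\nabla f(\xi)+a_i)=0.$$

*The runs.* Put $\omega(s)=\langle u,\nabla f(\xi+su)\rangle-1$. By (4.3), $\omega(s)=s^{r+o(1)}$. At $\xi+su$, the first $r$ perturbed gradients are affinely independent and lie in the hyperplane $\{y:\langle u,y\rangle=\omega(s)\}$. Its point of least norm is $\omega(s)u/\|u\|^2$. The barycentric coordinates of this point tend to $\lambda$ as $s\downarrow0$, so they are positive for small $s$. Every other perturbed gradient has a larger inner product with $u$. By (3.2), the search direction is $-\omega(s)u/\|u\|^2$.

Choose $s_0>0$ so small that this formula holds and $0<\omega(s)\le s/2$ on $(0,s_0]$. Starting from $\xi+s_0u$, we obtain

$$x_k=\xi+s_ku,\qquad s_{k+1}=s_k-t_k\omega(s_k)/\|u\|^2.$$

Since $t_{\min}\le t_k\le1$, we have $s_k\downarrow0$ and $s_k-s_{k+1}=s_k^{r+o(1)}$. Thus the increments of $s_k^{-\beta}$ tend to infinity if $\beta>r-1$, and to zero if $0<\beta<r-1$. This proves $s_k=k^{-1/(r-1)+o(1)}$.

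Each perturbed objective at $x_k$ exceeds its value at $x^*=\xi$ by at least $\int_0^{s_k}\omega(s)\,ds=s_k^{r+1+o(1)}$. This gives the second estimate and (A1). □

### 4.3. Slow convergence from an open set of initial points

The initial points in Theorem 4.2 depend on $A$ and form a null set, so a random initial point avoids them. We now show that randomizing both the perturbation and the initial point need not help.

**Theorem 4.3.** *Let $\gamma,\mu\in(0,1)$. There are a convex $C^2$ map $F:\mathbb R^2\to\mathbb R^5$ with bounded Hessians, an open neighborhood $\mathcal O$ of $0\in\mathbb R^{5\times2}$, a nonempty open set $X\subseteq\mathbb R^2$ and $K>0$ with the following property. For every $A\in\mathcal O$ and every $x_0\in X$, Algorithm 3.1 on $F_A$, with $C=\mathbb R^2$ and $\eta_k\equiv0$, generates a run that satisfies (A1) and converges to a weakly Pareto optimal point $x^*$, and*

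$$\|x_k-x^*\|\ge\exp(-Kk^\mu),\qquad F_A(x_k)-F_A(x^*)\succeq\exp(-Kk^\mu)\,e\qquad(k\ge1).$$

The idea is as follows. Two objectives keep the iterates on a straight line. Their common convex part contains nested discs of smaller and smaller curvature. Three more objectives do not affect the direction, but decide whether the stepsize is $1$ or $\frac12$. Through them, the test (3.1) detects whether the run is heading for the center of a smaller disc. If it is not, a halved step lands in a narrow strip that shifts the line sideways. Repeating this at every scale steers the run into all the discs of a nested sequence.

**Constants.** Put $\rho=1/100$. Let $\tau>0$ be a sufficiently small absolute constant. In this subsection all constants implied by $O(\cdot)$ are absolute. Put

$$q=2^{-1/\mu},\qquad\varepsilon=q\tau/500,\qquad d_0=(\varepsilon,1).$$

The number $\kappa_0>0$ is chosen last, sufficiently small in terms of $\gamma,\tau,\varepsilon$. Define

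$$\kappa_j=\kappa_0q^j,\qquad\ell_0=\kappa_0,\qquad S_j=\frac{\kappa_j\ell_j}2,\qquad h_j=\kappa_j^2S_j^2,\qquad\ell_{j+1}=\frac{h_j}4.$$

When a level $j$ is fixed, we omit its index and use primes for level $j+1$. Fix an even smooth function $\zeta:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$ and has support in $(-2,2)$.

**Cells.** The cell of level zero is the open disc $B(0,\ell_0)$. The *children* of a cell $B(c,\ell)$ of level $j$ are the discs $B(c',\ell')$ with

$$c'\in c+h\mathbb Z^2,\qquad\|c'-c\|\le\ell/10.$$

These are the cells of level $j+1$. The doubled discs $B(c',2\ell')$ are disjoint and lie in $B(c,\ell/8)$.

Let $\chi(x)=-\int_{\|x\|}^\infty s\zeta(s)\,ds$. Then $\nabla\chi(0)=0$ and $\nabla^2\chi\le I$ in the semidefinite order, with equality on the unit disc. Put

$$f(x)=\frac{\kappa_0}2\|x\|^2-\sum_{j\ge1}\sum_c(\kappa_{j-1}-\kappa_j)\ell_j^2\,\chi\Big(\frac{x-c}{\ell_j}\Big),$$

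where the inner sum runs over the centers of level $j$.

The terms of level $j$ have disjoint supports and $C^2$ norm $O(\kappa_{j-1})$. By induction, the partial sum through level $j$ is convex and has Hessian $\kappa_jI$ on every cell of that level. Thus $f$ is convex and $C^2$, with $\|\nabla^2f\|=O(\kappa_0)$. In a cell $B(c,\ell)$,

$$\nabla f(x)=\nabla f(c)+\kappa(x-c)\tag{4.4}$$

whenever $\ell/8\le\|x-c\|<\ell$ or $x$ is the center of a child.

**Gates.** We next define functions $g,p_1,p_2,p_3$ as sums of pieces called gates. A gate in the cell $B(c,\ell)$ has an abscissa $y$ and a *type* $(i,N,\phi,\Delta)$, where $i\in\{1,2\}$, $N$ is a positive integer, $\phi\in\mathbb R$ and $0<\Delta\le\frac12$. For such a gate, put

$$s=\frac{x^1-y}S,\qquad Z(x)=\zeta\Big(\frac{8(x^2-c^2)}\ell\Big),\qquad V=(S,-\varepsilon S),\qquad\sigma=\frac{\Delta h\|d_0\|^2}{Sd_0^i}.$$

For $\nu=1,2,3$, define

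$$\alpha_\nu(x)=2\pi N\Big(\frac{x^i-c^i}{\kappa h}-\phi\Big)+\frac{2\pi\nu}3,\qquad \beta_\nu(x)=2\pi N(1-\kappa)\frac{x^i-c^i}{\kappa h}+\frac{2\pi\nu}3,$$

$$P_\nu(x)=\frac{\kappa h\sin\beta_\nu(x)}{2\pi N(1-\kappa)V^i},\qquad R_\nu(x)=\zeta\Big(\frac{s-1/2}\rho\Big)\big(\cos\alpha_\nu(x)-7\rho+2\big)-2.$$

The gate contributes to $g$ the function

$$-\sigma Ss\,\zeta\Big(\frac s{3\rho}\Big)Z(x),\tag{4.5}$$

and it contributes to $p_\nu$ the function

$$\delta Z(x)\Big[\zeta\Big(\frac{s+1/2}{8\rho}\Big)P_\nu(x)+\zeta\Big(\frac s{8\rho}\Big)+\zeta\Big(\frac{s-1/2}{8\rho}\Big)R_\nu(x)\Big].\tag{4.6}$$

Here $\delta>0$ is so small that (4.6) has $C^2$ norm at most $\kappa$ for each $\nu$. The three terms in (4.6) have disjoint supports, contained in $|s|<0.66$. Since $\sigma\le\kappa^2S/\varepsilon$, the contribution (4.5) satisfies

$$\|\nabla g\|\le\kappa S,\qquad\|\nabla^2g\|\le\kappa.\tag{4.7}$$

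A *block* consists of 50 consecutive gates of the same type. In each cell, place gates from left to right at spacing $(3+\rho)S$, starting at $y=c^1-\ell/2$. First for $i=1$, and then for $i=2$, use the following blocks:

1. one block of type $(i,1,\frac34\rho-\frac12,\frac12)$;
2. for $N=1,2,4,\dots$, up to the first power of two with $N\ge1/\varepsilon$, 200 blocks of type $(i,N,-\rho/N,\rho/N)$.

The number of gates in a cell depends only on $\varepsilon$. For small $\kappa_0$, they all lie in the strip $|x^1-c^1+\ell/2|\le\tau\ell$. Their supports lie inside the cell and avoid $B(c,\ell/8)$. Consequently, all gates of all levels have disjoint supports, and $\nabla^2f=\kappa_jI$ on each gate of level $j$.

**Objectives.** Put

$$f_1=f+g+\langle d_0,\cdot\rangle,\qquad f_2=f-g-\langle d_0,\cdot\rangle,$$

$$f_{2+\nu}(x)=\frac\gamma2\|x\|^2-x^1+p_\nu(x)\qquad(\nu=1,2,3).$$

The series defining $g$ and $p_\nu$ converge in $C^2$. By (4.7) and the choice of $\delta$, all five objectives are convex. The first two Hessians have norm at most $\gamma$, and the others at most $2\gamma$.

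Fix $A$ with rows of norm at most $\kappa_0$, and put

$$a=\frac{a_1+a_2}2,\qquad d=d_0+\frac{a_1-a_2}2,\qquad \bar d=\frac d{\|d\|}.$$

Then $d^i=d_0^i(1+O(\tau))$ for $i=1,2$. Let $u$ and $u(x)$ be the unit vectors with positive first coordinate that are orthogonal to $d$ and to $d+\nabla g(x)$, respectively. Define

$$\omega(x)=-\langle\nabla f(x)+a,u(x)\rangle.$$

On $B(0,\ell_0)$ we have $\|\nabla f+a\|=O(\kappa_0)$. Hence $\omega$ is $\frac12$-Lipschitz there, and

$$|\omega(x)+\langle\nabla f(x)+a,u\rangle|\le\|\nabla g(x)\|,\qquad \|\omega(x)u(x)+\langle\nabla f(x)+a,u\rangle u\|\le\|\nabla g(x)\|.\tag{4.8}$$

**Lemma 4.1.** *At an iterate $x\in B(0,\ell_0)$ with $\omega(x)>0$, the algorithm does not stop, and its direction is $v=\omega(x)u(x)$. The stepsize is $1$ if*

$$E_\nu:=p_\nu(x+v)-p_\nu(x)-\langle\nabla p_\nu(x),v\rangle\le0\qquad(\nu=1,2,3),$$

*and it is $\frac12$ otherwise.*

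*Proof.* The first two perturbed gradients are $\nabla f(x)+a\pm(d+\nabla g(x))$. The vector $-v$ lies on the segment between them, and both have inner product $-\|v\|^2$ with $v$. The other gradients are $(-1,0)+O(\kappa_0)$, so their inner products with $v$ are at most $-\omega(x)/2\le-\|v\|^2$. Thus (3.2) holds, and no gradient vanishes.

Since $\eta_k\equiv0$, the reference vector in (3.1) is $F_A(x)$. By the Hessian bounds, the first two objectives pass the test at $t=1$, and all five pass at $t=\frac12$. For objective $2+\nu$, the test at $t=1$ is exactly $E_\nu\le0$. □

Every such step increases both $x^1$ and $\langle x,u\rangle$ by at least half of its length.

For $x$ in a cell $B(c,\ell)$, define its *target* and its *phase* by

$$z=c+\langle x-c,\bar d\rangle\bar d-\kappa^{-1}\langle\nabla f(c)+a,u\rangle u,\qquad\theta=\frac{z-c}h.\tag{4.9}$$

At a point where (4.4) holds and $\nabla g=0$, we have

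$$v=\kappa(z-x),\tag{4.10}$$

and the step leaves the target unchanged. We call an iterate *well placed* in the cell if

$$\|z-c\|\le\tau\ell,\qquad-\tfrac34\ell\le\langle x-c,u\rangle\le-\tfrac23\ell.$$

A *kick* is a step that starts at a point with $|s|<6\rho$ for one of the gates of the cell.

**Lemma 4.2.** *Start from an iterate that is well placed in $B(c,\ell)$. As long as $x^1-c^1\le-\ell/3$, the iterates satisfy*

$$\|z-c\|\le2\tau\ell,\qquad\kappa\ell/4\le\omega(x)\le\kappa\ell.\tag{4.11}$$

*In particular, they cross all gates of the cell. The phase changes only at kicks, and each gate produces at most one kick. In a block of type $(i,N,\phi,\Delta)$:*

*(a) each kick changes $\theta$ by a multiple of $d$ and increases $\theta^i$ by $\Delta(1+O(\tau))$;*

*(b) a kick can start only when $|N(\theta^i-\phi)|_{\mathbb Z}>\rho$;*

*(c) if the block produces no kick, then $|N(\theta^i-\phi)|_{\mathbb Z}<\frac52\rho$.*

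*Proof.* We argue by induction along the iterates, assuming the first bound in (4.11). Assertion (a) will show that each gate moves $z$ by $O(h/\varepsilon)$. Since the number of gates depends only on $\varepsilon$ and $h\le\kappa_0\ell$, this preserves the bound.

The iterate lies on the line $z+\mathbb Ru$. Hence (4.4) applies, and $Z=1$ near the iterate and its trial points. Equations (4.7) and (4.8) give the second bound in (4.11). In the strip $|x^1-c^1+\ell/2|\le2\tau\ell$ they also give

$$v^1=S(1+O(\tau)),\qquad v^2=-\varepsilon S(1+O(\tau))\ \text{ if }\nabla g(x)=0.\tag{4.12}$$

Thus a step increases $s$ by $1+O(\tau)$ or by $\frac12+O(\tau)$. In particular, each gate produces at most one kick. All other steps start where $\nabla g=0$ and preserve the phase.

Consider an iterate $x$ with $|s(x)+\frac12|\le7\rho$ and $|s(x+v)-\frac12|\le7\rho$. We have $|P_\nu|\le\tau$ and $\langle\nabla P_\nu(x),v\rangle=(v^i/V^i)\cos\beta_\nu(x)$. By (4.12),

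$$E_\nu/\delta=R_\nu(x+v)-\cos\beta_\nu(x)+O(\tau).\tag{4.13}$$

Put $\psi=N(\theta^i-\phi)$. By (4.10), $\alpha_\nu(x+v)-\beta_\nu(x)=2\pi\psi$. Now use the identity $\cos(\beta+2\pi\psi)-\cos\beta=-2\sin(\pi\psi)\sin(\beta+\pi\psi)$. Since the three angles $\beta_\nu$ are equally spaced,

$$|\sin\pi\psi|\le\max_\nu\{\cos\alpha_\nu(x+v)-\cos\beta_\nu(x)\}\le2|\sin\pi\psi|.\tag{4.14}$$

Suppose that a step from $x$ lands in $|s|<6\rho$. It cannot be a full step. Otherwise $p_\nu$ would vanish near $x$ and equal $\delta$ at $x+v$, giving $E_\nu>0$. It is therefore a half step, so (4.13) applies and some $E_\nu$ is positive.

This forces $|s(x+v)-\frac12|<2\rho$, because otherwise $R_\nu(x+v)=-2$ for all $\nu$. Since $R_\nu\le\cos\alpha_\nu-7\rho$, it also forces

$$2|\sin\pi\psi|\ge0.07-O(\tau)>2\sin(\pi/100).$$

This proves (b).

The landing point has $|s|<3\rho$. There $\nabla g=(-\sigma,0)$, and $p_\nu$ is locally equal to $\delta$. At the next full trial point $p_\nu=0$, so the kick is a full step. Its direction is orthogonal to $d+\nabla g$, which gives $\langle v,d\rangle=\sigma v^1$. By (4.9), the phase changes by

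$$\frac{\sigma v^1}{h\|d\|^2}\,d.$$

The definition of $\sigma$ and (4.12) now give (a).

Finally, a bounded number of steps crosses a block. So the values $x^1/S$ of the iterates in the block lie within $O(\tau)$ of one translate of $\frac12\mathbb Z$. The abscissas of its 50 gates, divided by $S$, form a grid of spacing $\rho$ modulo $\frac12$. Hence, for one of these gates, all those iterates have $s$ within $\rho$ of $\frac12\mathbb Z$.

If there is no kick, this gate must be crossed by a full step from $|s+\frac12|\le\rho$ to $|s-\frac12|\le\rho$. At the latter point $R_\nu=\cos\alpha_\nu-7\rho$. Since all $E_\nu\le0$, (4.13) and (4.14) give

$$|\sin\pi\psi|\le0.07+O(\tau)<\sin(\pi/40).$$

This proves (c). □

**Lemma 4.3.** *In the setting of Lemma 4.2, the phase after the last gate is within $50\varepsilon$ of $\mathbb Z^2$.*

*Proof.* Fix $i$ and consider its first block, for which $\phi=\frac34\rho-\frac12$. If this block produces no kick, then $|\theta^i-\phi|_{\mathbb Z}<\frac52\rho$ by (c). Otherwise, (a) and (b) applied to its last kick give $|\theta^i-\phi-\frac12|_{\mathbb Z}\ge\rho-O(\tau)$. In both cases $|\theta^i-\frac34\rho|_{\mathbb Z}\ge\frac34\rho$ after the block. So there is an integer $M$ for which

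$$N(\theta^i-M)\in[-1+\tfrac32\rho,\,0]\tag{4.15}$$

holds with $N=1$.

Suppose that (4.15) holds before the 200 blocks with frequency $N$. Put

$$\psi=N(\theta^i-M)+\rho\in[-1+\tfrac52\rho,\,\rho].$$

This number is congruent modulo one to the quantity tested in (b) and (c). A kick requires $\psi<-\rho$ and increases $\psi$ by an amount in $[\rho/2,2\rho]$. Therefore $\psi$ never exceeds $\rho$.

Every block entered with $\psi\le-\frac52\rho$ produces a kick. After 200 blocks we must thus have $N(\theta^i-M)\in[-\frac72\rho,0]$, which implies (4.15) for $2N$. After the last frequency, $|\theta^i|_{\mathbb Z}\le\varepsilon$.

The total increase of $\theta^i$ in these blocks is less than 30: it is at most $25+O(\tau)$ in the first block and at most one afterwards. By (a), the blocks with $i=2$ change $\theta^1$ by at most $30d^1/d^2\le40\varepsilon$. The assertion follows. □

**Lemma 4.4.** *If an iterate is well placed in a cell, then a later iterate is well placed in one of its children. All intermediate iterates lie in the cell and have $\omega>0$.*

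*Proof.* Let $z$ be the target after the last gate. By Lemma 4.3 and (4.11), there is a child $B(c',\ell')$ with $\|z-c'\|\le50\varepsilon h=200\varepsilon\ell'$. By (4.4) and (4.9),

$$|\langle\nabla f(c')+a,u\rangle|=\kappa|\langle c'-z,u\rangle|\le\tfrac25\tau\kappa'\ell'.\tag{4.16}$$

Use the coordinates $\xi=\langle x-c',u\rangle$ and $y=\langle x-c',\bar d\rangle$. Just after the gates, $|y|\le200\varepsilon\ell'$. We show by induction that $|y|\le201\varepsilon\ell'$ up to and including the first iterate with $\xi\ge-\frac34\ell'$.

Let $x$ be an iterate beyond the gates with $|y|\le201\varepsilon\ell'$ and $\xi<-\frac34\ell'$. It lies in the parent cell, where only gates of deeper levels remain. Hence $\|\nabla g(x)\|\le(\kappa')^2\ell'$.

Put $\hat x=c'+y\bar d-\frac34\ell'u$. At this point $\nabla g=0$, and (4.4) holds for the child. By (4.16),

$$\tfrac12\kappa'\ell'\le\omega(\hat x)\le\kappa'\ell'.$$

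Convexity of $f$ on the segment from $x$ to $\hat x$, together with (4.8) and the Lipschitz bound on $\omega$, gives

$$\tfrac14\kappa'\ell'\le\omega(x)\le\kappa'\ell'+\tfrac12\|x-\hat x\|.\tag{4.17}$$

The next iterate therefore has $\xi\le-\frac34\ell'+\kappa'\ell'\le-\frac23\ell'$.

These steps have total length at most $2\ell$. Each changes $y$ by at most $2\|\nabla g\|$ times its length. The total change of $y$ is thus at most $4(\kappa')^2\ell\ell'\le\varepsilon\ell'$, which completes the induction.

By the lower bound in (4.17), an iterate with $-\frac34\ell'\le\xi\le-\frac23\ell'$ is reached in finitely many steps. By (4.9) and (4.16), its target in the child is within

$$201\varepsilon\ell'+\tfrac25\tau\ell'\le\tau\ell'$$

of $c'$. This iterate is well placed. □

*Proof of Theorem 4.3.* For $A=0$, the point $x_0=-0.7\ell_0u$ has target zero in the cell of level zero. It satisfies all inequalities in the definition of a well placed iterate strictly. By continuity, they hold on a product $\mathcal O\times X$ of open neighborhoods. We take $\mathcal O$ small enough that all rows have norm at most $\kappa_0$.

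Fix $(A,x_0)\in\mathcal O\times X$. By Lemma 4.4, the algorithm never stops, and there are nested cells $B(c_j,\ell_j)$ and indices $k_j$ such that $x_{k_j}$ is well placed in the $j$th cell. All later iterates stay in that cell. Hence the run converges to a point $x^*$ with $\|x^*-c_j\|\le\ell_j/8$ for every $j$.

Since $t_k\ge\frac12$, we have $\omega(x^*)=0$. So zero is a convex combination of the first two perturbed gradients at $x^*$, and $x^*$ is weakly Pareto optimal. By (3.1) and (3.2),

$$F_A(x_{k+1})\preceq F_A(x_k)-\tfrac14\|v_k\|^2e.\tag{4.18}$$

In particular, (A1) holds with the point $x^*$.

Put $\bar k_j=k_j+\lfloor1/(6\kappa_j)\rfloor$. By (4.11), the iterate $x_{\bar k_j}$ still satisfies $\langle x_{\bar k_j}-c_j,u\rangle\le-\ell_j/2$, and $\|v_{\bar k_j}\|\ge\kappa_j\ell_j/4$. The sequence $\langle x_k,u\rangle$ is increasing. Together with (4.18), this gives, for all $k\le1/(6\kappa_j)$,

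$$\|x_k-x^*\|\ge\frac{\ell_j}4,\qquad F_A(x_k)-F_A(x^*)\succeq\frac{\kappa_j^2\ell_j^2}{64}\,e.\tag{4.19}$$

Finally, $\ell_{j+1}=\kappa_j^4\ell_j^2/16$ and $\kappa_j=\kappa_02^{-j/\mu}$. Hence $\log(1/(\kappa_j\ell_j))\le K_12^j$ for some $K_1$ independent of $j$, $A$ and $x_0$. Given $k\ge1$, choose the least $j\ge0$ with $2^{j/\mu}\ge k$. Then $k\le1/(6\kappa_j)$ and $2^j\le2k^\mu$, so (4.19) yields both asserted bounds. □

**Remark 4.1.** In Theorem 4.3 we have $\min\{m,n\}=2$. By Theorem 4.1, its smoothness class $C^2$ cannot be replaced by $C^{2,1}$. The same theorem excludes such an example with one objective in any dimension.

## 5. Conclusion

For one convex objective with Lipschitz gradient and $\eta_{\max}<1$, almost every linear perturbation makes all bounded runs of Algorithm 3.1 converge linearly. For several objectives on a polyhedron, with $r=\min\{m,n\}\ge2$, the same conclusion holds in the class $C^{r,1}$ and fails in every class $C^{r,\alpha}$ with $\alpha<1$. For zero averaging parameters, linear convergence can fail on a whole open set of perturbations and initial points. Thus, under the standing assumptions of [6], condition (A2) cannot be replaced by genericity of the linear terms and of the initial point.

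Theorem 4.3 leaves three questions open. We do not know whether it extends to averaging parameters bounded away from zero, whether two objectives suffice, or whether its lower bound can be made polynomial in $1/k$.

## References

[1] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479-494.

[2] L.M. Graña Drummond, A.N. Iusem, A projected gradient method for vector optimization problems, Comput. Optim. Appl. 28 (2004), 5-29.

[3] J. Fliege, A.I.F. Vaz, L.N. Vicente, Complexity of gradient descent for multiobjective optimization, Optim. Methods Softw. 34 (2019), 949-959.

[4] N.S. Fazzio, M.L. Schuverdt, Convergence analysis of a nonmonotone projected gradient method for multiobjective optimization problems, Optim. Lett. 13 (2019), 1365-1379.

[5] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004), 1043-1056.

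[6] X. Zhao, J.C. Yao, Y. Yao, A nonmonotone gradient method for constrained multiobjective optimization problems, J. Nonlinear Var. Anal. 6 (2022), 693-706.

[7] H. Tanabe, E.H. Fukuda, N. Yamashita, Convergence rates analysis of a multiobjective proximal gradient method, Optim. Lett. 17 (2023), 333-350.

[8] X. Zhao, J.C. Yao, Linear convergence of a nonmonotone projected gradient method for multiobjective optimization, J. Global Optim. 82 (2022), 577-594.

[9] J.E. Spingarn, R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979), 425-430.

[10] D. Drusvyatskiy, A.S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011), 2519-2527.

[11] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513-534.

[12] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in Dynamical Systems, M.M. Peixoto, ed., Academic Press, New York, (1973), 531-544.

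[13] N. Hamada, S. Ichiki, Simpliciality of strongly convex problems, J. Math. Soc. Japan 73 (2021), 965-982.

[14] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514-517.

[15] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553-603.

[16] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[17] A. Sard, The measure of the critical values of differentiable maps, Bull. Amer. Math. Soc. 48 (1942), 883-890.

[18] S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993), 279-283.
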